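# A SHORT PROOF OF THE HSING–CARROLL LIMIT THEOREM FOR SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

The two-slice estimate of $\Lambda=E\{\operatorname{cov}(X|Y)\}$ is computed from an i.i.d. sample by sorting on $Y$ and differencing $X$ within consecutive pairs. Hsing and Carroll (1992) proved that it is asymptotically normal, assuming a finite fourth moment of $X$, a variation condition and a tail condition on $E(X|Y=y)$, and smoothness of certain conditional second and fourth moments. We give a short proof that does not need the last assumption. A coupling with an auxiliary sample of half the size reduces the estimate to two independent sums of i.i.d. variables, so the classical central limit theorem suffices. Under the fourth moment condition alone, the argument gives the same normal limit once an explicit random bias term is subtracted.

*Key words and phrases.* Concomitants, coupling, dimension reduction, order statistics, sliced inverse regression.

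## 1. Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, with $Y$ a real response and $X\in\mathbf R^p$ a predictor. Sliced inverse regression [Li (1991)] looks for a few linear combinations of $X$ that carry its information about $Y$. It finds them from $\operatorname{cov}(X)$ and

$$\Lambda=E\{\operatorname{cov}(X|Y)\}.$$

Sort the responses as $Y_{(1)}\le\dots\le Y_{(n)}$, and write $X_{(i)*}$ for the concomitant of $Y_{(i)}$, the predictor observed with it. Ties are broken without reference to the predictors, for instance by index or at random. With $k=[n/2]$, Li's two-slice estimate is

$$\hat\Lambda_n=n^{-1}\sum_{j=1}^kD_jD_j^T,\qquad D_j=X_{(2j)*}-X_{(2j-1)*}.\tag{1.1}$$

The main theorem of Hsing and Carroll (1992), their Theorem 2.3, says that $n^{1/2}(\hat\Lambda_n-\Lambda)$ is asymptotically normal under moment and smoothness conditions recalled in Section 2. Their proof conditions on the responses. After removing the terms that involve $E(X|Y)$, it develops a central limit theorem for conditionally independent arrays, shows that the conditional variances converge, and verifies a conditional Lindeberg condition in nine cases. The last two steps use smoothness of conditional second and fourth moments. Zhu and Ng (1995) extended the theory to larger slices.

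Closely related statistics, built from overlapping pairs of neighbors, have been studied since Chatterjee (2021); see Gamboa, Gremaud, Klein and Lagnoux (2022), Lin and Han (2022) and Kroll (2024). The nearest recent work is Chhaibi, Gamboa and Pellegrini (2026), which simplifies those results. It uses a Doob decomposition, a limit theorem for a martingale array, and a conditioning argument that joins two limit laws. After a deterministic bias correction, its theorem needs no smoothness. In our notation it assumes that $X$ is bounded and $Y$ has no atoms, so it does not cover the theorem considered here.

Our proof rests on one construction. Draw $k$ new responses, independent of the data, and sort them. Then regenerate both predictors of the $j$th pair at the $j$th new response, keeping the noise that produced them. A second moment bound shows that this hardly changes the fluctuation of $\hat\Lambda_n$ about its conditional mean. The regenerated pairs, however, are simply an i.i.d. sample listed in sorted order, and they are *exactly independent* of the original responses. Thus no conditional or martingale limit theorem is needed, there is no Lindeberg condition to check, and no conditional variance has to be shown to converge. The cross term between $E(X|Y)$ and the residuals needs no separate treatment either.

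Several ingredients are borrowed. The split into conditional mean and fluctuation, and the telescoping bound for the bias, follow Hsing and Carroll. Concomitants are written as functions of order statistics and independent noise by Kroll and by Chhaibi, Gamboa and Pellegrini, among others. Approximating a rank statistic in mean square by a sum of independent variables goes back to Hájek (1961). Chatterjee (2021) avoids smoothness assumptions by approximating measurable functions with continuous ones, as we do. Pairs that are conditionally i.i.d. given one variable form the pick-freeze design of sensitivity analysis [Janon, Klein, Lagnoux, Nodet and Prieur (2014)]. The step we have not seen elsewhere is the coupling to such a design through an independent sorted sample.

Section 2 proves the theorem. Section 3, which is not needed for the proof, determines when the bias can be ignored if $E|X|^4<\infty$. Two elementary lemmas are proved in the Appendix.

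## 2. The limit distribution of $\hat\Lambda_n$

Theorem 2.1 below is a limit theorem with a bias term, and assumes only a fourth moment. Theorem 2.2 shows that the bias is negligible under the conditions of Hsing and Carroll, which gives their result.

Write $|\cdot|$ for the Euclidean norm and $\|\xi\|_r=(E|\xi|^r)^{1/r}$. Put

$$m(y)=E(X|Y=y),\qquad \varepsilon=X-m(Y),\qquad V(y)=E(\varepsilon\varepsilon^T|Y=y),$$

$$\delta_j=m(Y_{(2j)})-m(Y_{(2j-1)}),\qquad \Delta_n=n^{-1}\sum_{j=1}^k\delta_j\delta_j^T.$$

If $E|X|^4<\infty$, Jensen's inequality shows that $m(Y)$ and $\varepsilon$ have finite fourth moments and that the entries of $V(Y)$ have finite second moments.

Every linear function of a symmetric matrix $M$ has the form $\operatorname{tr}(AM)$ with $A$ symmetric. For such $A$, let

$$\sigma_A^2=\operatorname{Var}[\operatorname{tr}\{AV(Y)\}]+E\{\operatorname{Var}(\varepsilon^TA\varepsilon|Y)\}+2E\operatorname{tr}\{AV(Y)AV(Y)\}.\tag{2.1}$$

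This is a nonnegative quadratic form in $A$. Hence there is a symmetric Gaussian matrix $Z$ with $\operatorname{tr}(AZ)\sim N(0,\sigma_A^2)$ for every symmetric $A$.

**THEOREM 2.1.** *If $E|X|^4<\infty$, then $n^{1/2}(\hat\Lambda_n-\Lambda-\Delta_n)\to_d Z$.*

**REMARKS.** (i) The matrix $Z$ is the limit found by Hsing and Carroll. Given their vector $\lambda$, choose $A$ so that $\lambda^T\operatorname{vech}(M)=\operatorname{tr}(AM)$, where vech lists the entries on and below the diagonal. Their matrix $C$ is then $2A$, and their $\mathscr G(y,y)$ is $4\operatorname{tr}\{AV(y)AV(y)\}$. So (2.1) agrees term by term with their $\sigma_\lambda^2$.

(ii) We use the standard way of simulating from a conditional distribution. If $K$ is a probability kernel from $\mathbf R$ to $\mathbf R^p$ and $W$ is uniform on $(0,1)$, there is a jointly measurable $f$ such that $f(y,W)$ has law $K(y,\cdot)$ for every $y$ [Kallenberg (2002), Lemma 3.22]. For $p=1$, take the conditional quantile function.

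**PROOF OF THEOREM 2.1.** Fix a symmetric $A$, and set

$$q(x)=x^TAx,\qquad v(y)=\operatorname{tr}\{AV(y)\}=E\{q(\varepsilon)|Y=y\}.$$

By the Cramér–Wold device, it is enough to show that $n^{1/2}\operatorname{tr}\{A(\hat\Lambda_n-\Lambda-\Delta_n)\}\to_dN(0,\sigma_A^2)$.

*Step 1: The coupling.* Let $K(y,\cdot)$ be the law of $X$ given $Y=y$, and take $f$ as in Remark (ii). Let $Q$ be the quantile function of $Y$, and put $g(u,w)=f(Q(u),w)$. Then $\int_0^1\!\int_0^1|g|^4=E|X|^4$.

Take independent uniform variables $U_1,\dots,U_n$, $W_1,\dots,W_n$ and $U_1',\dots,U_k'$. Write $U_{(i)}$ and $U'_{(j)}$ for the order statistics of the first and last groups. Given the responses and the tie-breaking, the sorting permutation is fixed, so the concomitants are independent with laws $K(Y_{(i)},\cdot)$. Since $Q$ is nondecreasing and only the law of the sorted sample matters, we may assume that

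$$Y_i=Q(U_i),\qquad Y_{(i)}=Q(U_{(i)}),\qquad X_{(i)*}=g(U_{(i)},W_i).$$

Let $Y'_{(j)}=Q(U'_{(j)})$, and compare

$$\begin{aligned}D_j&=g(U_{(2j)},W_{2j})-g(U_{(2j-1)},W_{2j-1}),\\ D_j'&=g(U'_{(j)},W_{2j})-g(U'_{(j)},W_{2j-1}).\end{aligned}$$

Let $\mathscr F$ be generated by the $U_i$ and the $U_j'$. The two terms in each difference are independent given $\mathscr F$, so

$$E\{q(D_j)|\mathscr F\}=q(\delta_j)+v(Y_{(2j-1)})+v(Y_{(2j)}),\qquad E\{q(D_j')|\mathscr F\}=2v(Y'_{(j)}).$$

Put $\xi_j=q(D_j)-q(D_j')$. Summing over $j$ and using $Ev(Y)=\operatorname{tr}(A\Lambda)$, we obtain the identity

$$\begin{aligned}n\operatorname{tr}\{A(\hat\Lambda_n-\Lambda-\Delta_n)\}&=\sum_{i=1}^n\{v(Y_i)-Ev(Y)\}+\sum_{j=1}^k\{q(D_j')-2v(Y'_{(j)})\}\\&\quad+\sum_{j=1}^k\{\xi_j-E(\xi_j|\mathscr F)\}-(n-2k)\,v(Y_{(n)})\\&=:S_1+S_2+S_3-S_4.\end{aligned}\tag{2.2}$$

*Step 2: The remainders.* Lemma A.1 gives $|S_4|\le\max_i|v(Y_i)|=o_p(n^{1/2})$.

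For $S_3$, let $J$ be uniform on $\{1,\dots,k\}$ and independent of everything else, and let $I$ stand for either $2J-1$ or $2J$. Then $U'_{(J)}$ is uniform, and $W_I$ is uniform and independent of $(U_{(I)},U'_{(J)})$. The densities of $U_{(1)},\dots,U_{(n)}$ add up to $n$, so $U_{(I)}$ has density at most $n/k\le3$.

The variables $U_{(i)}$ and $U'_{(j)}$ have variances at most $1/k$. Their means, $i/(n+1)$ and $j/(k+1)$, differ by at most $1/n$ when $i\in\{2j-1,2j\}$. Hence $E(U_{(I)}-U'_{(J)})^2\le3/k\to0$. Lemma A.2, applied to both choices of $I$, now gives

$$\|D_J-D_J'\|_4\to0.$$

The density bounds also give $\|D_J+D_J'\|_4\le5\|X\|_4$. Since $\xi_J=(D_J-D_J')^TA(D_J+D_J')$, the Cauchy–Schwarz inequality yields $E\xi_J^2\to0$. The $\xi_j$ involve disjoint pairs of the $W_i$, so they are independent given $\mathscr F$. Therefore

$$ES_3^2\le\sum_{j=1}^kE\xi_j^2=kE\xi_J^2=o(n).$$

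*Step 3: The two main terms.* The sum $S_1$ depends only on the $U_i$, while $S_2$ depends only on the $U_j'$ and the $W_i$. Thus $S_1$ and $S_2$ are independent. The first is a sum of $n$ centered i.i.d. variables with variance $\operatorname{Var}v(Y)$.

The second becomes an i.i.d. sum when its terms are reordered. Indeed, let $\rho(l)$ be the rank of $U_l'$. The pairs $(W_{2j-1},W_{2j})$ are i.i.d. and independent of $(U'_1,\dots,U'_k)$, and they remain so when permuted by $\rho$. So the triples $(U_l',W_{2\rho(l)-1},W_{2\rho(l)})$, $1\le l\le k$, are i.i.d. uniform on the unit cube. It follows that $S_2$ is a sum of $k$ independent copies of

$$q(\varepsilon-\varepsilon')-2v(Y)=\{q(\varepsilon)-v(Y)\}+\{q(\varepsilon')-v(Y)\}-2\varepsilon^TA\varepsilon',$$

where $\varepsilon$ and $\varepsilon'$ are i.i.d. given $Y$. Given $Y$, the three terms on the right are centered and uncorrelated. Their sum therefore has mean zero and variance

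$$\tau^2=2E[\operatorname{Var}\{q(\varepsilon)|Y\}]+4E\operatorname{tr}\{AV(Y)AV(Y)\}.$$

Apply the classical central limit theorem to $S_1$ and to $S_2$. By independence, and because $k/n\to1/2$,

$$n^{-1/2}(S_1+S_2)\to_dN\big(0,\operatorname{Var}v(Y)+\tau^2/2\big)=N(0,\sigma_A^2).$$

Together with (2.2) and Step 2, this proves the theorem. □

We now turn to the conditions that Hsing and Carroll place on $m$. The first limits its variation on compact sets: for every $B>0$,

$$\omega_n(B):=\sup_{-B\le y_1\le\dots\le y_n\le B}\ \sum_{i=2}^n|m(y_i)-m(y_{i-1})|=o(n^{1/4}).\tag{2.3}$$

The second concerns the tails. It asks for $B_0>0$ and a nondecreasing real function $\tilde m$ on $(B_0,\infty)$ such that

$$\begin{aligned}&\tilde m^4(y)P\{|Y|>y\}\to0\quad\text{as }y\to\infty,\\&|m(x)-m(y)|\le|\tilde m(|x|)-\tilde m(|y|)|\quad\text{if }x,y>B_0\text{ or }x,y<-B_0.\end{aligned}\tag{2.4}$$

**THEOREM 2.2.** *If $E|X|^4<\infty$ and (2.3) and (2.4) hold, then $n^{1/2}(\hat\Lambda_n-\Lambda)\to_dZ$. In particular, $\hat\Lambda_n-\Lambda=O_p(n^{-1/2})$.*

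**REMARKS.** (i) These are the hypotheses of Theorem 2.1 of Hsing and Carroll, which asserts the rate. For normality, their Theorem 2.3 further assumes the analogue of (2.3), with $o(n)$ on the right, for the entries of $V(y)$ and of $\operatorname{cov}\{\operatorname{vech}(\varepsilon\varepsilon^T)|Y=y\}$. The theorem above therefore contains both results.

(ii) Their display (2.2) prints the left half-line as $(-\infty,B_0)$. We use $(-\infty,-B_0)$, as in their (A.6); this asks no more of $m$.

**PROOF OF THEOREM 2.2.** Each entry of $n\Delta_n$ is at most $\sum_j|\delta_j|^2$ in absolute value. By Theorem 2.1, it is enough to show that this sum is $o_p(n^{1/2})$. Lemma A.1 gives $M_n:=\max_i|m(Y_i)|=o_p(n^{1/4})$, and $\sum_j|\delta_j|^2\le2M_n\sum_j|\delta_j|$. So we need only prove

$$\sum_{j=1}^k|\delta_j|=O_p(n^{1/4}).\tag{2.5}$$

Fix $B>B_0$. For large $n$, let $t_n=\sup\{y>B:\tilde m(y)\le n^{1/4}\}$, which may be infinite. Then $t_n\to\infty$. If $t_n$ is finite, we have $n<\tilde m^4(y)$ for all $y>t_n$, and letting $y\downarrow t_n$ gives

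$$nP\{|Y|>t_n\}\le\sup_{y>t_n}\tilde m^4(y)P\{|Y|>y\}.$$

By (2.4), the event that $|Y_i|\le t_n$ for all $i$ has probability tending to one. On this event, every response lies in one of the five consecutive intervals

$$\{-t_n\},\quad(-t_n,-B),\quad[-B,B],\quad(B,t_n),\quad\{t_n\},$$

where the singletons are omitted if $t_n=\infty$.

Consider the contributions of the pairs $(Y_{(2j-1)},Y_{(2j)})$ to the sum in (2.5). Pairs inside a singleton contribute nothing, and those inside $[-B,B]$ contribute at most $\omega_n(B)$ in total. Those inside either open interval contribute at most $n^{1/4}-\tilde m(B)$ in total, by (2.4) and telescoping, since $\tilde m$ is monotone and lies between $\tilde m(B)$ and $n^{1/4}$ on $(B,t_n)$. At most four pairs have their members in different intervals, and each contributes at most $2M_n$. Thus, with probability tending to one,

$$\sum_{j=1}^k|\delta_j|\le\omega_n(B)+2\{n^{1/4}-\tilde m(B)\}+8M_n,$$

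and (2.5) follows from (2.3). □

## 3. The role of the bias term

Conditions (2.3) and (2.4) were used only to bound

$$b_n=n^{1/2}\operatorname{tr}\Delta_n=n^{-1/2}\sum_{j=1}^k|m(Y_{(2j)})-m(Y_{(2j-1)})|^2.$$

When the fourth moment is finite, this quantity decides whether the conclusion of Theorem 2.2 holds.

**THEOREM 3.1.** *Suppose that $E|X|^4<\infty$. Then $n^{1/2}(\hat\Lambda_n-\Lambda)\to_dZ$ if and only if $b_n\to_p0$.*

**PROOF.** The entries of $n^{1/2}\Delta_n$ are bounded in absolute value by $b_n$, so sufficiency follows from Theorem 2.1.

Conversely, suppose that $n^{1/2}(\hat\Lambda_n-\Lambda)\to_dZ$, and let $T_n=n^{1/2}\operatorname{tr}(\hat\Lambda_n-\Lambda-\Delta_n)$. Both $T_n$ and $T_n+b_n$ converge in law to $\operatorname{tr}Z$, so

$$E\{\arctan(T_n+b_n)-\arctan T_n\}\to0.$$

The integrand is nonnegative. For fixed $c,\eta>0$, it is bounded below by a positive constant on $\{|T_n|\le c,\ b_n>\eta\}$, so the probability of this event tends to zero. Since $T_n$ is tight, $b_n\to_p0$. □

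## APPENDIX

**Two elementary lemmas.** Both are standard in substance. The second is a form of the continuity of translation in $L^4$.

**LEMMA A.1.** *If $\zeta_1,\zeta_2,\dots$ are identically distributed and $E|\zeta_1|^r<\infty$ for some $r>0$, then $\max_{i\le n}|\zeta_i|=o_p(n^{1/r})$.*

**PROOF.** For $\eta>0$, dominated convergence gives

$$P\Big\{\max_{i\le n}|\zeta_i|^r>\eta n\Big\}\le nP\{|\zeta_1|^r>\eta n\}\le\eta^{-1}E\big(|\zeta_1|^r\mathbf 1\{|\zeta_1|^r>\eta n\}\big)\to0.\qquad\square$$

**LEMMA A.2.** *Let $g:(0,1)^2\to\mathbf R^p$ be measurable with $\int\!\!\int|g|^4<\infty$. For each $n$, let $\alpha_n$ and $\beta_n$ have densities on $(0,1)$ bounded by $3$, and let $\gamma_n$ be uniform on $(0,1)$ and independent of $(\alpha_n,\beta_n)$. If $\alpha_n-\beta_n\to_p0$, then*

$$\|g(\alpha_n,\gamma_n)-g(\beta_n,\gamma_n)\|_4\to0.$$

**PROOF.** Given $\eta>0$, choose $h$ continuous on $[0,1]^2$ with $3\int\!\!\int|g-h|^4\le\eta^4$. The pairs $(\alpha_n,\gamma_n)$ and $(\beta_n,\gamma_n)$ have densities bounded by $3$, so

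$$\|g(\alpha_n,\gamma_n)-g(\beta_n,\gamma_n)\|_4\le2\eta+\|h(\alpha_n,\gamma_n)-h(\beta_n,\gamma_n)\|_4.$$

The last term tends to zero because $h$ is bounded and uniformly continuous. Now let $\eta\to0$. □
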